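# A short proof of asymptotic normality for the conditional moment estimator under random right-censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stupfler (2016) introduced a moment estimator of the conditional extreme-value index of a right-censored response with a random covariate. He proved that it is pointwise consistent under extreme-value and local regularity conditions, and asymptotically normal under further second-order and negligible-bias conditions. We give a short proof of both theorems under their original hypotheses. An exact representation of the largest local observations removes all conditioning on the local sample size. One deterministic inequality then reduces the problem, for the three domains of attraction at once, to the central limit theorem for independent and identically distributed vectors. No earlier limit theorem for a tail estimator is used.

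**AMS Subject Classifications:** 62G05, 62G20, 62G30, 62G32, 62N01, 62N02.

**Keywords:** Extreme-value index, moment estimator, random covariate, random right-censoring, coupling, asymptotic normality.

## 1 Introduction

Questions about very large insurance claims or very long survival times concern the right tail of a distribution. When the normalized sample maximum has a nondegenerate limit, this tail is summarized by a real number, the extreme-value index. A positive, zero or negative index places the distribution in the Fréchet, Gumbel or Weibull domain of attraction. The moment estimator of Dekkers et al. [6] estimates the index whatever its sign; see de Haan and Ferreira [9] for a general account.

Survival times are often right-censored. Beirlant et al. [1] and Einmahl et al. [8] correct an estimator for censoring by dividing it by the proportion of uncensored values among the largest observations. Bladt and Rodionov [4] work instead with Kaplan–Meier integrals.

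The tail may also depend on a covariate. Stupfler [12] studied a local moment estimator for complete data, while Ndao et al. [10] and Bladt and Øhlenschlæger [3] considered censored heavy-tailed responses. The estimator of Stupfler [13] allows for censoring, a random covariate and any of the three domains of attraction. Its asymptotic normality is the main theorem of [13], and we know of no other proof than the one given there.

That proof conditions on the number of covariates in a small ball, obtains estimates that are uniform over the likely values of this number, and then removes the conditioning. It also takes the limit theorems for the uncensored local moment estimator from [12]. Our aim is to prove the same theorem, and the consistency theorem that accompanies it, without any of these steps. We use two observations.

- If the observations outside the ball are ranked below those inside it, the local threshold becomes an order statistic of fixed rank in a sample of fixed size. The number of local observations then plays no role.
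- The estimator is a smooth function of a scale factor and three averages. A single inequality compares two of these averages with averages of independent variables, and the third is handled by counting.

The individual devices have precedents. The description of the observations above an order statistic as an independent sample is classical, see Rényi [11]. Generating censoring indicators from auxiliary uniform variables is an idea of [8], also used in [13]. Bobbia et al. [5] prove limit theorems for tail estimators by comparison with an ideal sample, in a setting without covariates or censoring. Our Lemma 2 is a crude form of the inequalities of Drees [7], which we derive by the doubling argument familiar from Potter's bounds. The contribution here is their combination into a short complete proof. From extreme value theory, the argument needs only the deterministic facts listed at the start of Section 5.

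The paper is organized as follows. Section 2 describes the model and Section 3 recalls the estimator. The two theorems are stated in Section 4 and proved in Section 5.

## 2 Framework

Let $(X_j,Y_j,C_j)$, $1\le j\le n$, be independent copies of $(X,Y,C)$, where $X$ takes its values in a finite-dimensional normed space and $Y,C$ are positive. Given $X$, the variables $Y$ and $C$ are independent and have continuous densities. We observe only $X_j$, $T_j=Y_j\wedge C_j$ and $\delta_j=\mathbb I\{Y_j\le C_j\}$.

A point $x$ is fixed throughout and is mostly omitted from the notation. The tail quantile function of a survival function $\overline F$ is the left-continuous inverse of $1/\overline F$. Let $U_Y$, $U_C$ and $U$ be the tail quantile functions of $Y$, $C$ and $T$ given $X=x$, and put
$$
D_\alpha(z)=\int_1^z s^{\alpha-1}\,ds .
$$
The assumptions of [13] at the point $x$ are the following.

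**(M1)** There are real numbers $\gamma_Y,\gamma_C$ and positive functions $a_Y,a_C$ such that, for $z>0$ and $t\to\infty$,
$$
\frac{U_Y(tz)-U_Y(t)}{a_Y(t)}\to D_{\gamma_Y}(z),\qquad
\frac{U_C(tz)-U_C(t)}{a_C(t)}\to D_{\gamma_C}(z).
$$

**(H)** The law of $T$ given $X=x$ lies in some domain of attraction, and one of the following holds:

- $\gamma_Y>0$ and $\gamma_C>0$;
- $\gamma_Y<0$, $\gamma_C<0$ and $0<U_Y(\infty)=U_C(\infty)<\infty$;
- $\gamma_Y=\gamma_C=0$ and $U_Y(\infty)=U_C(\infty)=\infty$.

In the first two cases set $p=\gamma_C/(\gamma_Y+\gamma_C)$. In the third it is assumed, as in [13], that $\mathbb P(\delta=1\mid T=t,X=x)$ has a positive limit as $t\to\infty$, and $p$ denotes this limit.

The conditional survival function of $T$ is the product of those of $Y$ and $C$, and its extreme-value index is $\gamma=p\gamma_Y$ in all three cases (see [8]). There is thus a positive function $a$ such that
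$$
u(t,z):=\frac{U(tz)-U(t)}{a(t)}\to D_\gamma(z)\qquad(z>0,\ t\to\infty). \tag{1}
$$
Auxiliary functions such as $a$ are taken measurable, as usual. We write
$$
q=a/U,\qquad \gamma_+=\gamma\vee0,\qquad g=\gamma\wedge 0,\qquad D=D_g .
$$

## 3 The estimators

Let $B$ be the closed ball with center $x$ and radius $h=h(n)\to0$. The *local sample* consists of the $N$ pairs $(T_j,\delta_j)$ with $X_j\in B$. Denote its ordered responses by $T_{1,N}\le\dots\le T_{N,N}$ and the corresponding indicators by $\delta_{[1:N]},\dots,\delta_{[N:N]}$. For a positive integer $k=k(n)$ and $j=1,2$, define on $\{N>k\}$
$$
M_j=\frac1k\sum_{i=1}^k\big(\log T_{N-i+1,N}-\log T_{N-k,N}\big)^j,\qquad
\widehat p=\frac1k\sum_{i=1}^k\delta_{[N-i+1:N]} .
$$
The estimator of $\gamma_Y$ is
$$
\widehat\gamma_Y=\frac1{\widehat p}\left[M_1+1-\frac12\left(1-\frac{M_1^2}{M_2}\right)^{-1}\right].
$$
The conventions adopted when $N\le k$, $M_1^2=M_2$ or $\widehat p=0$ do not matter, because these events will be seen to have probability tending to 0.

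## 4 Main results

### 4.1 Weak consistency

Let $n_x=n\,\mathbb P(X\in B)>0$ and $t_n=n_x/k$. Let $U_h$ be the tail quantile function of $T$ given $X\in B$, and set
$$
p_h(t)=\frac{d}{dt}\mathbb P(\delta=1,T\le t\mid X\in B)\Big/\frac{d}{dt}\mathbb P(T\le t\mid X\in B)
$$
where this ratio is defined, and $p_h(t)=p$ elsewhere. The law of $T$ given $X\in B$ is absolutely continuous, so $p_h(t)$ is a version of $\mathbb P(\delta=1\mid T=t,X\in B)$. For $\eta>0$, put
$$
J_n=\left[\frac{t_n}{1+\eta},\,n_x^{1+\eta}\right],\qquad
\omega_n=\sup_{t\in J_n}\left|\log\frac{U_h(t)}{U(t)}\right|,\qquad
\omega_n'=\sup_{t\in J_n}\big|p_h(U_h(t))-p\big| .
$$

**Theorem 1** ([13, Theorem 1]). *Suppose that (M1) and (H) hold, that $n_x\to\infty$, $k\to\infty$ and $k/n_x\to0$, and that for some $\eta>0$*
$$
\omega_n/q(t_n)\to0\quad\text{and}\quad\omega_n'\to0 .
$$
*Then $\widehat\gamma_Y\to\gamma_Y$ in probability.*

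### 4.2 Asymptotic normality

The second result requires a rate of convergence in (1).

**(M2)** Conditions (M1) and (H) hold, and there are $\rho\le0$ and a function $A$ of constant sign, tending to 0 at infinity, such that for $z>0$
$$
\lim_{t\to\infty}\frac{u(t,z)-D_\gamma(z)}{A(t)}=\int_1^z s^{\gamma-1}D_\rho(s)\,ds .
$$

For $\gamma\ne\rho$, the bias is measured in [13] by the function
$$
Q=\begin{cases}
A&\text{if }\gamma<\rho\le0,\text{ or }\rho=0<\gamma,\\[2pt]
\gamma_+-q&\text{if }\rho<\gamma\le0,\text{ or }0<\gamma=-\rho,\text{ or }(0<\gamma<-\rho\text{ and }\ell\ne0),\\[2pt]
\dfrac{\rho}{\gamma+\rho}\,A&\text{if }0<-\rho<\gamma,\text{ or }(0<\gamma<-\rho\text{ and }\ell=0),
\end{cases}\tag{2}
$$
where $\ell=\lim_{t\to\infty}(U(t)-a(t)/\gamma)$.

**Theorem 2** ([13, Theorem 2]). *Suppose that (M2) holds with $\gamma\ne\rho$, that $n_x\to\infty$, $k\to\infty$, $k/n_x\to0$ and $\sqrt k\,Q(t_n)\to0$, and that for some $\eta>0$*
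$$
\sqrt k\,\omega_n/q(t_n)\to0\quad\text{and}\quad\sqrt k\,\omega_n'\to0 .
$$
*Then*
$$
\sqrt k\,(\widehat\gamma_Y-\gamma_Y)\xrightarrow{d}\mathcal N\left(0,\ \frac1{p^2}\left[V(\gamma)+\frac{\gamma^2}{p}(1-p)\right]\right),
$$
*where*
$$
V(\gamma)=\begin{cases}\gamma^2+1&\text{if }\gamma\ge0,\\[4pt]
\dfrac{(1-\gamma)^2(1-2\gamma)(1-\gamma+6\gamma^2)}{(1-3\gamma)(1-4\gamma)}&\text{if }\gamma<0.\end{cases}
$$

## 5 Proofs

We use the following standard facts about regular variation.

**(F1)** The convergence (1) is locally uniform in $z$. The function $q$ is regularly varying with index $g$ and tends to $\gamma_+$ [9, Section 1.2 and Appendix B.2].

**(F2)** Under (M2), $|A|$ is regularly varying with index $\rho$ and $\sup_{1\le z\le4}|u(t,z)-D_\gamma(z)|=O(|A(t)|)$ [9, Theorems 2.3.3 and 2.3.6].

**(F3)** Under (M2) with $\gamma\neq\rho$, the ratio $|q-\gamma_+|/|A|$ tends to infinity in the cases on the second line of (2), and has a finite limit in the other cases. The function $|Q|$ tends to 0 and is regularly varying with nonpositive index [9, Lemma B.3.16]. In particular, $|A|+|q-\gamma_+|=O(|Q|)$.

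**(F4)** If $f$ is regularly varying, then $f(s)/f(t)\to1$ as $t\to\infty$ and $s/t\to1$ [2, Theorem 1.5.2].

Our first lemma describes the top of the local sample exactly. A standard Pareto variable has survival function $1/z$ on $[1,\infty)$.

**Lemma 1.** *Suppose that $k\to\infty$ and $t_n\to\infty$. For large $n$, the local sample can be constructed jointly with a positive variable $R=R_n$ and mutually independent variables $Z_1,\dots,Z_k$ (standard Pareto) and $W_1,\dots,W_k$ (uniform on $(0,1)$), in such a way that:*

1. *On $\{R>1\}$, we have $N>k$ and $T_{N-k,N}=U_h(R)$, and the $k$ pairs with the largest responses are, in some order,*
$$
\Big(U_h(RZ_i),\ \mathbb I\{W_i\le p_h(U_h(RZ_i))\}\Big),\qquad 1\le i\le k .
$$
2. *$R/t_n\to1$ in probability, and the event $\Omega_n=\{R,RZ_1,\dots,RZ_k\in J_n\}$ has probability tending to 1.*

**Proof of Lemma 1.** Put $\pi_n=n_x/n$. The local sample is the outcome of $n$ independent trials. With probability $\pi_n$, a trial yields a pair distributed as $(T,\delta)$ given $X\in B$, and otherwise it yields nothing.

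We realize these trials by $n$ independent uniform points of $(0,1)^2$. A point $(s,w)$ yields nothing if $s\ge\pi_n$, and yields
$$
\Big(U_h(\pi_n/s),\ \mathbb I\{w\le p_h(U_h(\pi_n/s))\}\Big)
$$
if $s<\pi_n$. This pair has the required law, because given $s<\pi_n$ the ratio $\pi_n/s$ is standard Pareto and independent of $w$.

For large $n$ we have $k<n$. Let $S$ be the $(k+1)$th smallest abscissa of the $n$ points, and set $R=\pi_n/S$. Given $S$ and the labels of the $k$ points to its left, these points are independent and uniform on $(0,S)\times(0,1)$. Listed by increasing label, they can therefore be written $(S/Z_i,W_i)$, with $Z_i$ and $W_i$ as stated. If $R>1$, the $k+1$ leftmost points all yield pairs. These pairs have the largest responses, since $U_h$ is nondecreasing and ties have probability 0. This proves the first statement.

The variable $S$ is Beta$(k+1,n-k)$, with mean $(k+1)/(n+1)$ and variance at most $(k+1)/(n+1)^2$. By Chebyshev's inequality, $R/t_n=k/(nS)\to1$ in probability. Finally, $R\le RZ_i$ for every $i$, and $\max_iRZ_i>n_x^{1+\eta}$ only if one of the $n$ abscissas is smaller than $\pi_nn_x^{-1-\eta}$. This has probability at most $n\pi_nn_x^{-1-\eta}=n_x^{-\eta}\to0$. ∎

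The second lemma is deterministic. It controls
$$
\Delta(t,z)=\frac{\log U(tz)-\log U(t)}{q(t)}-D(z).
$$
We shall use the inequalities $0\le D(z)\le\log z\le3z^{1/3}$, valid for $z\ge1$.

**Lemma 2.** *Under (M1) and (H), there are $t_0$ and a function $e$ tending to 0 at infinity such that*
$$
|q(t)-\gamma_+|\le e(t)\quad\text{and}\quad|\Delta(t,z)|\le e(t)\,z^{1/3}\qquad(t\ge t_0,\ z\ge1).
$$
*Under (M2) with $\gamma\ne\rho$, one can take for $e$ a constant multiple of $|Q|$.*

**Proof of Lemma 2.** The function $\phi(c,y)=\int_0^y(1+cs)^{-1}ds$ is Lipschitz on bounded subsets of $[0,\infty)^2$, and for $z\ge1$
$$
\Delta(t,z)=\phi\big(q(t),u(t,z)\big)-\phi\big(\gamma_+,D_\gamma(z)\big).
$$
Consequently
$$
b_0(t):=|q(t)-\gamma_+|+\sup_{1\le z\le4}|\Delta(t,z)|
$$
tends to 0 by (F1). Under (M2) with $\gamma\ne\rho$, it is $O(|Q(t)|)$ by (F2) and (F3). Let $b(t)=1/t+\sup_{s\ge t}b_0(s)$ for the first statement, and let $b$ be a large multiple of $|Q|$ for the second. In both cases $b\to0$, $b_0\le b$ eventually, and $\limsup b(2t)/b(t)\le1$.

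It remains to pass from bounded $z$ to all $z$. Put $\kappa(t)=q(2t)/q(t)$, which tends to $2^g\le1$. Splitting the increment of $\log U$ over $[t,2tz]$ at $2t$, and using $D(2z)=D(2)+2^gD(z)$, we get
$$
\Delta(t,2z)=\Delta(t,2)+\big(\kappa(t)-2^g\big)D(z)+\kappa(t)\,\Delta(2t,z).
$$
The choice $z=2$ shows that $\kappa(t)-2^g=O(b(t))$. Hence there are $K\ge1$ and $t_0$ such that, for $t\ge t_0$ and $z\ge1$, we have $b_0(t)\le b(t)$ and
$$
\frac{|\Delta(t,2z)|}{b(t)}\le\frac K8\,z^{1/3}+\frac98\,\frac{|\Delta(2t,z)|}{b(2t)} .
$$
The assertion "$|\Delta(t,z)|\le Kb(t)z^{1/3}$ for all $t\ge t_0$" is true for $z\in[1,2]$. Since $1/8+9/8<2^{1/3}$, the last display shows that it passes from $z$ to $2z$. It thus holds for every $z\ge1$, and we take $e=Kb$. ∎

From now on we work with the construction of Lemma 1. Set $\xi_i=D(Z_i)$ and
$$
\widehat\theta_n=\left(q(R),\frac{M_1}{q(R)},\frac{M_2}{q(R)^2},\widehat p\right),\qquad
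\widetilde\theta_n=\frac1k\sum_{i=1}^k\big(\gamma_+,\ \xi_i,\ \xi_i^2,\ \mathbb I\{W_i\le p\}\big),
$$
with $\widehat\theta_n$ defined arbitrarily when $R\le1$. The second vector is an average of independent copies of a vector whose law does not depend on $n$. The last lemma shows that it can replace the first.

**Lemma 3.** *Let $r_n=1$ under the hypotheses of Theorem 1, and $r_n=\sqrt k$ under those of Theorem 2. Then $r_n(\widehat\theta_n-\widetilde\theta_n)\to0$ in probability.*

**Proof of Lemma 3.** We may argue on $\Omega_n$, with $n$ so large that $t_n/(1+\eta)>t_0\vee1$. Put
$$
\varepsilon_n=e(R)+\frac{2\omega_n}{q(R)} .
$$
Since $R/t_n\to1$ in probability, (F4) gives $q(R)/q(t_n)\to1$ in probability and, in the case of Theorem 2, also $e(R)/e(t_n)\to1$. The hypotheses therefore imply $r_n\varepsilon_n\to0$ in probability. This settles the first coordinate, because $|q(R)-\gamma_+|\le\varepsilon_n$.

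The next two coordinates of $\widehat\theta_n$ are the averages of $L_i$ and $L_i^2$, where
$$
L_i=\frac{\log U_h(RZ_i)-\log U_h(R)}{q(R)} .
$$
Replacing $U_h$ by $U$ changes $L_i$ by at most $2\omega_n/q(R)$. By Lemma 2 and the bound $0\le\xi_i\le3Z_i^{1/3}$,
$$
|L_i-\xi_i|\le\varepsilon_nZ_i^{1/3},\qquad |L_i^2-\xi_i^2|\le\varepsilon_n(\varepsilon_n+6)Z_i^{2/3}.
$$
As $\mathbb E Z_1^{2/3}<\infty$, the averages of both right-hand sides are $o_{\mathbb P}(1/r_n)$.

Finally, $\mathbb I\{W_i\le p_h(U_h(RZ_i))\}$ and $\mathbb I\{W_i\le p\}$ can differ only if $|W_i-p|\le\omega_n'$. The last coordinates thus differ by at most $k^{-1}\sum_i\mathbb I\{|W_i-p|\le\omega_n'\}$. This variable has mean at most $2\omega_n'=o(1/r_n)$, and Markov's inequality completes the proof. ∎

Both theorems now follow from the classical limit theorems.

**Proof of Theorem 1.** Let $m_j=\mathbb E\xi_1^j$, which is finite since $0\le\xi_1\le\log Z_1$. As $zD'(z)=1+gD(z)$, integration by parts gives $m_j=j(m_{j-1}+gm_j)$, whence
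$$
m_j=\frac{j!}{(1-g)(1-2g)\cdots(1-jg)} . \tag{3}
$$
By Lemma 3 and the law of large numbers, $\widehat\theta_n\to\theta:=(\gamma_+,m_1,m_2,p)$ in probability. Since $m_2>m_1^2$ and $p>0$, the function
$$
\Phi(c,y,v,w)=\frac1w\left[cy+1-\frac{v}{2(v-y^2)}\right]
$$
is smooth near $\theta$, and $\widehat\gamma_Y=\Phi(\widehat\theta_n)$ with probability tending to 1. By (3),
$$
\gamma_+m_1=\gamma_+\qquad\text{and}\qquad\frac{m_2}{2(m_2-m_1^2)}=1-g .
$$
Thus $\Phi(\theta)=(\gamma_++g)/p=\gamma_Y$, and the result follows by continuity. ∎

**Proof of Theorem 2.** The hypotheses of Theorem 1 hold, so we keep the notation of its proof. By Lemma 3,
$$
\sqrt k(\widehat\theta_n-\theta)=\sqrt k(\widetilde\theta_n-\theta)+o_{\mathbb P}(1),
$$
and the central limit theorem applies to $\widetilde\theta_n$, whose first coordinate is constant. Put $\lambda=(m_2-m_1^2)^{-1}=(1-g)^2(1-2g)$. The partial derivatives of $p\Phi$ at $\theta$ with respect to $y$, $v$ and $w$ are
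$$
\gamma_+-\lambda^2m_1m_2=\gamma_+-2\lambda,\qquad \tfrac12\lambda^2m_1^2=\lambda\left(\tfrac12-g\right),\qquad-\gamma_Y .
$$
Let $G=(\tfrac12-g)\xi_1^2-2\xi_1$. By the delta method, $\sqrt k(\widehat\gamma_Y-\gamma_Y)$ converges to a centered normal law with variance
$$
\frac1{p^2}\operatorname{Var}\big(\gamma_+\xi_1+\lambda G-\gamma_Y\mathbb I\{W_1\le p\}\big)
=\frac1{p^2}\left[\operatorname{Var}(\gamma_+\xi_1+\lambda G)+\frac{\gamma^2}{p}(1-p)\right].
$$
Here we used the independence of $Z_1$ and $W_1$, and $\gamma=p\gamma_Y$.

It remains to check that $\operatorname{Var}(\gamma_+\xi_1+\lambda G)=V(\gamma)$. From (3), $\mathbb EG=-1/(1-g)$ and
$$
\mathbb EG^2=\left(\tfrac12-g\right)^2m_4-4\left(\tfrac12-g\right)m_3+4m_2=\frac{2-8g+24g^2}{(1-g)(1-2g)(1-3g)(1-4g)},
$$
so that
$$
\operatorname{Var}(\lambda G)=\frac{(1-g)^2(1-2g)(1-g+6g^2)}{(1-3g)(1-4g)} .
$$
This is $V(\gamma)$ when $\gamma\le0$. When $\gamma>0$, we have $g=0$, $\lambda=1$, $\operatorname{Var}\xi_1=\operatorname{Var}G=1$ and $\operatorname{Cov}(\xi_1,G)=m_3/2-2m_2+1=0$. The variance is then $\gamma^2+1$, as required. ∎

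**Remark.** The condition $\gamma\ne\rho$ was used only to define $Q$ and to know that $|Q|$ tends to 0, is regularly varying with nonpositive index, and satisfies $|A|+|q-\gamma_+|=O(|Q|)$. If $\gamma=\rho$, the function $Q=|A|+q$ has these properties by (F1) and (F2). With this choice of $Q$, Theorem 2 therefore also holds when $\gamma=\rho$.
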